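# On the robustness and the size of the singular sets of value functions of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal and worst-case value functions of a stable switched linear system can be non-differentiable on dense sets, as a recent example of Berger shows. That example is destroyed by arbitrarily small perturbations. We prove that the phenomenon is nevertheless robust. Fix a dimension $n\ge2$, a number of modes $m\ge2$, and a nonnegative $C^2$ cost that vanishes at the origin and has a nonzero Hessian there. We construct a nonempty open set of systems for which the non-differentiability sets of both value functions have infinite $(n-1)$-dimensional Hausdorff measure in every ball. The joint spectral radius can be placed in any prescribed open subinterval of $(0,1)$. For positive definite quadratic costs and sufficiently many modes, we construct another open set of stable systems for which, for every $1\le k\le n-1$, the singularities of order at least $k$ have infinite $(n-k)$-dimensional measure in every ball. All these dimensions are the largest possible.

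## I. Introduction

A switched linear system evolves by applying, at each step, one matrix from a finite list. Given a cost on the states, its performance is described by two functions of the initial state. The *optimal value function* is the least total cost that a controller can achieve by choosing the matrices. The *worst-case value function* is the largest total cost that an adversary can impose. Numerical methods usually represent them with finitely many smooth pieces, so it matters whether they have this form.

Berger [1, Theorem 3] showed that they need not. In each dimension $n\ge2$, there are a stable rational system and a smooth cost for which both functions are non-differentiable on dense sets. The system consists of two commuting planar rotations scaled by $0.01$, padded with zeros when $n>2$. The proof needs the rotation angle to be an irrational multiple of $\pi$, and for rational multiples the value functions are piecewise quadratic (see (2) below). This leaves open the possibility that dense non-differentiability is confined to a negligible set of systems.

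We rule out this possibility, and we determine how large the singular sets can be.

- Theorem 2 gives an **open set** of systems for which both value functions are non-differentiable on dense sets. It covers all $n,m\ge2$, all $C^2$ costs with nonzero Hessian at the origin, and any prescribed open range of joint spectral radii in $(0,1)$.
- Theorem 3 gives an open set of systems for which singularities of **every possible order** are dense and have maximal Hausdorff dimension in every ball. It assumes a positive definite quadratic cost and a number of modes that is large in terms of $n$.

The mechanism is expansion. We design systems whose optimal and worst-case switching laws both push nearby directions apart. No open set of initial states can then share one switching signal, and we show that changes of signal create singularities.

### Related work

The closest work is [1]. We borrow from it the pair of rotations that starts our first construction, and the idea of propagating a singularity backward along optimal trajectories. Finite-horizon value functions of the switched LQR problem are piecewise quadratic [2], and bounds on the worst-case value function are computed in [3]. Nowhere differentiable value functions of discounted nonlinear systems appear in [4]. A value function with infinitely many affine pieces, for a nonsmooth cost, appears in [5]. To our knowledge, no open set of switched linear systems with a smooth cost and densely non-differentiable value functions was known.

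Our upper bound, Theorem 1, is a direct application of classical results on convex functions [6], [7]. Series like (2) also describe convex hulls of certain self-similar sets [8]. Invariant cones are a standard tool of hyperbolic dynamics. The principle behind Lemma 9, that strong expansion outweighs cutting by discontinuities, is familiar from piecewise expanding maps (see, e.g., [9]). The new point is that such dynamics can be made optimal, robustly and for both value functions at once.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. The Euclidean and maximum norms, and their operator norms, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The $j$-dimensional Hausdorff outer measure is $\mathcal H^j$, and $\mathcal H^0$ is the counting measure.

## II. Problem statement

### A. Switched linear systems

A *system* is a tuple $\mathcal A=(A_1,\dots,A_m)\in(\mathbb R^{n\times n})^m$. A *signal* is an element $\sigma$ of $[m]^{\mathbb N}$, which is compact and totally disconnected in the product topology. The trajectory from $x$ is $t\mapsto\Phi(t,\sigma)x$, where
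$$\Phi(t,\sigma)=A_{\sigma(t-1)}\cdots A_{\sigma(0)},\qquad \Phi(0,\sigma)=I.$$
The joint spectral radius is $\operatorname{jsr}(\mathcal A)=\lim_t\max_\sigma\|\Phi(t,\sigma)\|^{1/t}$, and $\mathcal A$ is *stable* if $\operatorname{jsr}(\mathcal A)<1$. We use two facts from [10]: $\operatorname{jsr}$ is continuous, and the matrices of a stable system are strict contractions for a common norm.

### B. Optimal and worst-case value functions

A *cost* is a $C^2$ function $c:\mathbb R^n\to\mathbb R_{\ge0}$ with $c(0)=0$. Thus $\nabla c(0)=0$, and $Q_c:=\frac12\nabla^2c(0)$ is positive semidefinite. For a stable system, let
$$J(x,\sigma)=\sum_{t\ge0}c(\Phi(t,\sigma)x),\qquad J^\star(x)=\inf_\sigma J(x,\sigma),\qquad J^\circ(x)=\sup_\sigma J(x,\sigma).$$

Throughout, $V$ is one of $J^\star$ and $J^\circ$, and the following notions depend on this choice. A signal is *extremal at $x$* if $J(x,\sigma)=V(x)$. A mode or a finite word is extremal at $x$ if it begins such a signal. With gradients taken in $x$, put
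$$G(x)=\{\nabla J(x,\sigma):\sigma\text{ extremal at }x\},\qquad S_k=\{x:\dim\operatorname{aff}G(x)\ge k\}.$$
The points of $S_k$ are the *singularities of order at least $k$*. The model for order $k$ is the function $|x_1|+\dots+|x_k|$ at the origin. If $c$ is quadratic, the extremal signals and the sets $S_k$ are invariant under multiplication of $x$ by nonzero scalars.

**Lemma 1.** *Let $\mathcal A^j\to\mathcal A$ with $\mathcal A$ stable, $x^j\to x$ and $\sigma^j\to\sigma$. Let $c^j$ and $c$ be costs such that, for every $R>0$,*
$$\sup_{0<\|z\|\le R}\|\nabla c^j(z)-\nabla c(z)\|/\|z\|\to0 .$$
*Then $J^j(x^j,\sigma^j)\to J(x,\sigma)$ and $\nabla J^j(x^j,\sigma^j)\to\nabla J(x,\sigma)$, where $J^j$ refers to $(\mathcal A^j,c^j)$. If each $\sigma^j$ is extremal at $x^j$ for $(\mathcal A^j,c^j)$, then $\sigma$ is extremal at $x$ for $(\mathcal A,c)$.*

*Proof.* A contracting norm for $\mathcal A$ gives $C>0$ and $r<1$ such that, for large $j$, all products of $t$ matrices of $\mathcal A^j$ have norm at most $Cr^t$. On bounded sets, $\nabla c^j(z)=O(\|z\|)$ and $c^j(z)=O(\|z\|^2)$, uniformly in $j$. Hence the $t$-th terms of the series for $J^j$ and $\nabla J^j$ are $O(r^{2t})$, and we can pass to the limit term by term. For the last claim, pass to the limit in the comparison of $\sigma^j$ with any fixed signal. ∎

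In particular, for fixed data, $J$ and $\nabla J$ are jointly continuous. Hence extremal signals exist, the set of extremal pairs $(x,\sigma)$ is closed, and $G(x)$ is compact.

Danskin's theorem [11] concerns a maximum of functions over a compact index set, where the functions and their gradients are jointly continuous. It states that the one-sided directional derivative of the maximum is the largest directional derivative among the maximizers. Thus
$$(J^\circ)'(x;v)=\max_{g\in G(x)}g^\top v,\qquad (J^\star)'(x;v)=\min_{g\in G(x)}g^\top v. \tag{1}$$
Since $V$ is locally Lipschitz, it follows that **$S_1$ is exactly the set where $V$ is not differentiable**.

We also use the principle of optimality. If $\sigma$ is extremal at $x$, then its tail from time $t$ is extremal at $\Phi(t,\sigma)x$, and this tail may be replaced by any other signal extremal there. A mode $i$ is extremal at $x$ if and only if it minimizes (for $J^\star$) or maximizes (for $J^\circ$) the value $V(A_ix)$.

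**Lemma 2.** *Assume that all $A_i$ are invertible.*

1. *If $\sigma$ is extremal at $x$ and $\Phi(t,\sigma)x\in S_k$, then $x\in S_k$.*
2. *For every $t$, every nonempty open set contains a nonempty open set on which a fixed word of length $t$ is extremal.*

*Proof.* Replacing the tail of $\sigma$ shows that $G(x)$ contains a translate of $\Phi(t,\sigma)^\top G(\Phi(t,\sigma)x)$. This proves 1. The sets on which a given word of length $t$ is extremal form a finite closed cover of $\mathbb R^n$. This proves 2. ∎

## III. Upper bounds on the singular sets

We first record the bounds that our examples will attain.

**Theorem 1.** *For every stable system, every cost, $V\in\{J^\star,J^\circ\}$ and $k\in[n]$, the set $S_k$ is a countable union of sets of finite $\mathcal H^{n-k}$ measure. In particular, its Hausdorff dimension is at most $n-k$. If the cost is quadratic, then $S_n=\emptyset$.*

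*Proof.* On an open ball, the Hessians of $J(\cdot,\sigma)$ are bounded uniformly in $\sigma$. So $C\|x\|^2+J^\circ$ and $C\|x\|^2-J^\star$ are convex there for large $C$. By (1), their subdifferentials at $x$ are translates of $\pm\operatorname{conv}G(x)$. For a convex function on an open ball of $\mathbb R^n$, the set where the subdifferential has dimension at least $k$ has $\sigma$-finite $\mathcal H^{n-k}$ measure [6], [7]. This proves the first claim.

For a quadratic cost, $G(0)=\{0\}$, and Euler's identity gives $g^\top x=2V(x)$ for all $g\in G(x)$. So $G(x)$ always lies in a hyperplane. ∎

## IV. Robust non-differentiability of the value functions on dense subsets

We now state the two main results.

**Theorem 2.** *Let $n,m\ge2$, let $0\le r_1<r_2\le1$, and let $Q\ne0$ be a positive semidefinite $n\times n$ matrix. There are a nonempty open set $\mathcal U\subseteq(\mathbb R^{n\times n})^m$ and a neighborhood $\mathcal Q$ of $Q$ with the following properties. Every $\mathcal A\in\mathcal U$ satisfies $r_1<\operatorname{jsr}(\mathcal A)<r_2$. For every $\mathcal A\in\mathcal U$, every cost $c$ with $Q_c\in\mathcal Q$, and both $V=J^\star$ and $V=J^\circ$,*
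$$\mathcal H^{n-1}(S_1\cap O)=\infty\quad\text{for every nonempty open }O\subseteq\mathbb R^n .$$

**Theorem 3.** *For every $n\ge2$ there is $m_0(n)$ with the following property. Let $m\ge m_0(n)$ and $c(x)=x^\top Qx$ with $Q$ positive definite. There is a nonempty open set of stable systems in $(\mathbb R^{n\times n})^m$ for which, for both $V=J^\star$ and $V=J^\circ$,*
$$\mathcal H^{n-k}(S_k\cap O)=\infty\quad\text{for every }k\in[n-1]\text{ and every nonempty open }O\subseteq\mathbb R^n .$$

By Theorem 1, neither the dimensions nor the range of $k$ can be improved. The open sets have positive Lebesgue measure and contain rational systems, so each theorem implies [1, Theorem 3].

The two proofs are independent, and their symbols are local to each subsection.

### A. Proof of Theorem 2

After a linear change of coordinates, $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $0\le q_1<q_2$. We build a planar system first, and then embed it in $\mathbb R^n$ and perturb it.

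#### 1) A planar system

In the plane we use the cost $q(y)=q_1y_1^2+q_2y_2^2$. With $y(\theta)=(\cos\theta,\sin\theta)$,
$$q(y(\theta))=a-b\cos2\theta,\qquad a=\tfrac12(q_1+q_2)>0,\quad b=\tfrac12(q_2-q_1)>0 .$$
For a stable planar system of invertible matrices and a choice of $V$, consider the following transversality and expansion properties.

- **(T)** If $\|y\|=1$ and $\sigma,\sigma'$ are extremal at $y$ with $\sigma(0)\ne\sigma'(0)$, then $\nabla J(y,\sigma)\ne\nabla J(y,\sigma')$.
- **(E)** There is $N\ge1$ such that $\|\Phi(N,\sigma)y\|^2<|\det\Phi(N,\sigma)|$ whenever $\|y\|=1$ and $\sigma$ is extremal at $y$.

Both are open conditions on the system. Indeed, by compactness and Lemma 1, a failure along a convergent sequence of systems, with $N$ fixed, gives a failure at the limit.

Fix $\rho\in(r_1,r_2)$ and $\alpha\in(0,\pi/2)$ with $\alpha/\pi\notin\mathbb Q$. Let $R_\theta$ be the rotation by $\theta$. Given $\theta_0$ and $\sigma\in[2]^{\mathbb N}$, define
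$$\theta_{t+1}=\theta_t+\alpha\ \text{ if }\sigma(t)=1,\qquad \theta_{t+1}=\theta_t+\alpha-\pi/2\ \text{ if }\sigma(t)=2 .$$

**Lemma 3.** *The pair $(\rho R_\alpha,\rho R_{\alpha-\pi/2})$ satisfies (T) for both value functions. A signal is extremal at $y(\theta_0)$ for $J^\star$ if and only if $\cos2\theta_t\ge0$ for all $t\ge1$. It is extremal for $J^\circ$ if and only if $\cos2\theta_t\le0$ for all $t\ge1$.*

*Proof.* We have $\cos2\theta_t=e_t\cos(2\theta_0+2t\alpha)$, where $e_0=1$ and the sign $e_t$ flips at each use of mode 2. The map $\sigma\mapsto(e_t)_{t\ge1}$ is a bijection onto all sign sequences. Therefore the terms with $t\ge1$ in
$$J(y(\theta_0),\sigma)=\sum_{t\ge0}\rho^{2t}\big(a-b\,e_t\cos(2\theta_0+2t\alpha)\big)$$
can be optimized independently. This gives the description of the extremal signals, and
$$V(y(\theta))=\frac a{1-\rho^2}-b\cos2\theta\mp b\sum_{t\ge1}\rho^{2t}|\cos(2\theta+2t\alpha)|, \tag{2}$$
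with the upper sign for $J^\star$.

If two extremal signals have different first modes, then $\cos(2\theta_0+2\alpha)=0$. By irrationality, $\cos(2\theta_0+2t\alpha)\ne0$ for $t\ge2$, so their signs $e_t$ agree for $t\ge2$. As functions of $\theta$, their costs therefore differ by $\pm2b\rho^2\cos(2\theta+2\alpha)$. This difference has a nonzero derivative at $\theta_0$. ∎

Formula (2) holds for all $\alpha$ and all $\rho\in(0,1)$. If $\alpha/\pi$ is rational, it involves only finitely many distinct absolute values, which is why the example of [1] is fragile.

We obtain (E) in two steps. First, we make the two scaling factors different.

**Lemma 4.** *Let $\rho_1=\rho$, and let $\rho_2<\rho$ be close enough to $\rho$. For the pair $(\rho_1R_\alpha,\rho_2R_{\alpha-\pi/2})$ and each $V$, there is $N$ such that $\sum_{t=1}^N\sin2\theta_t\le-1$ for every $\theta_0$ and every signal extremal at $y(\theta_0)$.*

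*Proof.* Fix $\zeta>0$ with $2\zeta<\min\{\alpha,\pi/2-\alpha\}$. For $\rho_2$ close to $\rho$, define $\nu\in(0,\zeta)$ by
$$\sin2\nu=\frac{a(\rho_1^2-\rho_2^2)}{b(\rho_1^2+\rho_2^2)} .$$
Along an extremal trajectory, let $\psi_t\equiv\theta_t$ modulo $\pi$ if $V=J^\star$, and $\psi_t\equiv\theta_t-\pi/2$ modulo $\pi$ if $V=J^\circ$.

By Lemmas 1 and 3 and compactness, if $\rho_2$ is close enough to $\rho$, we can always choose $|\psi_1|\le\pi/4+\zeta$. By the principle of optimality, we can choose $|\psi_t|\le\pi/4+\zeta$ for all $t\ge1$. The bound on $\zeta$ then forces $\psi_{t+1}-\psi_t=\theta_{t+1}-\theta_t$ for $t\ge1$.

*The exact range of the angles.* Let $t\ge2$. If $\psi_t\ge\pi/4-\zeta$, then $(\sigma(t-1),\sigma(t))=(1,2)$, since otherwise $\psi_{t-1}$ or $\psi_{t+1}$ would exceed $\pi/4+\zeta$. Likewise, if $\psi_t\le-\pi/4+\zeta$, these two modes are $(2,1)$.

The two matrices commute, so exchanging these modes changes only the state at time $t$. If the modes are $(i,j)$, the total cost changes by a positive multiple of
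$$\rho_j^2(a+b\cos2\theta_t)-\rho_i^2(a-b\cos2\theta_t)=b(\rho_1^2+\rho_2^2)(\cos2\theta_t\mp\sin2\nu),$$
with the upper sign for $(i,j)=(1,2)$.

For $J^\star$, this change is nonnegative. We get $\psi_t\le\pi/4-\nu$ in the first case and $\psi_t\ge-\pi/4-\nu$ in the second. For $J^\circ$, the change is nonpositive and $\cos2\theta_t=-\cos2\psi_t$. We get $\psi_t\le\pi/4+\nu$ and $\psi_t\ge-\pi/4+\nu$, respectively. Since $\nu<\zeta$, these bounds also hold when $|\psi_t|<\pi/4-\zeta$. Thus $\theta_t\in I_V+\pi\mathbb Z$ for all $t\ge2$, where
$$I_{J^\star}=[-\tfrac\pi4-\nu,\tfrac\pi4-\nu],\qquad I_{J^\circ}=[\tfrac\pi4+\nu,\tfrac{3\pi}4+\nu].$$

*Averaging.* Both intervals have length $\pi/2$, and in both cases
$$\int_{I_V}\sin2\theta\,d\theta=-\sin2\nu<0 .$$
By raising $\sin2\theta$ near the endpoints of $I_V$, we obtain a continuous $\pi/2$-periodic function $g$ with negative mean and $g(\theta)\ge\sin2\theta$ on $I_V$. Then $\sin2\theta_t\le g(\theta_t)=g(\theta_0+t\alpha)$ for $t\ge2$. Averages of a continuous function along an irrational rotation converge uniformly to its mean. Hence $\sum_{t=1}^N\sin2\theta_t\to-\infty$, uniformly over extremal trajectories. ∎

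The two integrals have the same sign. This allows a single further perturbation to create expansion for both value functions.

**Lemma 5.** *There is a planar system $\mathcal B=(B_1,\dots,B_m)$ of invertible matrices, with $r_1<\operatorname{jsr}(\mathcal B)<r_2$, that satisfies (T) and (E) for both value functions.*

*Proof.* Fix $\rho_2$ as in Lemma 4, close enough to $\rho$ that (T) still holds. For small $\varepsilon>0$, put
$$B_1=\rho_1e^{\varepsilon H}R_\alpha,\qquad B_2=\rho_2e^{\varepsilon H}R_{\alpha-\pi/2},\qquad H=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
We have $\det e^{\varepsilon H}=1$ and $\|e^{\varepsilon H}y(\theta)\|^2=1+2\varepsilon\sin2\theta+O(\varepsilon^2)$. Take $N$ from Lemma 4. During $N$ steps, the angles of the perturbed trajectory differ from the $\theta_t$ by $O(\varepsilon)$. Hence, uniformly in $\theta_0$ and $\sigma$,
$$\log\frac{\|\Phi(N,\sigma)y(\theta_0)\|^2}{\det\Phi(N,\sigma)}=2\varepsilon\sum_{t=1}^N\sin2\theta_t+O(\varepsilon^2).$$
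The sum is continuous in $(y(\theta_0),\sigma)$ and does not depend on $\varepsilon$. By Lemmas 1 and 4, for small $\varepsilon$ it is at most $-1/2$ at every extremal pair of $(B_1,B_2)$. This gives (E). Property (T) and the bounds on $\operatorname{jsr}$ hold by openness.

If $m>2$, put $B_i=\gamma_iB_2$ with $1=\gamma_2<\dots<\gamma_m$ and $\gamma_m$ close to 1. For small $\varepsilon$, no $B_i$ has a real eigenvector. Since $q$ vanishes on at most one line, $V(y)\ge q(y)+\min_iq(B_iy)>0$ for $y\ne0$. Also, $V(B_iy)=\gamma_i^2V(B_2y)$ for $i\ge2$.

Hence extremal signals at $y\ne0$ use only modes 1 and 2 for $J^\star$, and only modes 1 and $m$ for $J^\circ$. They are then extremal for the pair $(B_1,B_2)$ or $(B_1,B_m)$, respectively. Both pairs satisfy (T) and (E) when $\gamma_m$ is close to 1. ∎

#### 2) Perturbation in dimension $n\ge2$

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and $\Pi x=y$. Let $\bar A_i=\operatorname{diag}(B_i,0)$. It suffices to treat each $V$ separately and then intersect the resulting neighborhoods of $\bar{\mathcal A}$ and of $Q$.

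Fix $V$, take $N$ from (E), and put $\Psi_\sigma=B_{\sigma(N-1)}\cdots B_{\sigma(0)}$. By compactness, there is $\kappa\in(0,1)$ such that
$$\|\Psi_\sigma y\|^2<\kappa^2|\det\Psi_\sigma|\quad\text{whenever }\|y\|=1\text{ and }\sigma\text{ is extremal at }y\text{ for }\mathcal B. \tag{3}$$

Call $(\mathcal A,c)$ a *$\delta$-perturbation* if the $A_i$ are invertible, $\|A_i-\bar A_i\|<\delta$ for all $i$, and
$$\|\nabla c(x)-2Qx\|\le\delta\|x\|\quad\text{for }\|x\|\le1/\delta .$$
We take $\delta$ small enough to ensure $r_1<\operatorname{jsr}(\mathcal A)<r_2$. For $\varrho\in(0,1]$, replacing $c$ by $c_\varrho(x)=\varrho^{-2}c(\varrho x)$ gives another $\delta$-perturbation, and it replaces $J(x,\sigma)$ by $\varrho^{-2}J(\varrho x,\sigma)$.

For $\eta\in(0,1)$, let $K$ be the open cone $\{(y,z):\|z\|<\eta\|y\|\}$.

**Lemma 6.** *There are $\eta$ and $\delta$ such that, for every $\delta$-perturbation and every $x\in K$ with $\|x\|\le1$:*

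1. *if two different modes are extremal at $x$, then $x\in S_1$;*
2. *if $\sigma$ is extremal at $x$, then $\|\Pi\Phi(N,\sigma)x\|^2\le\kappa^2|\det\Psi_\sigma|\,\|\Pi x\|^2$.*

*Proof.* Otherwise, one of the claims fails along a sequence with $\eta,\delta\to0$. Rescaling the cost with $\varrho=\|x\|$, we may assume that $\|x\|=1$. Along a subsequence, the points converge to some $(y,0)$ with $\|y\|=1$, and the signals involved converge.

By Lemma 1, the limit signals are extremal at $(y,0)$ for $\bar{\mathcal A}$ and the cost $x^\top Qx$. So they are extremal at $y$ for $\mathcal B$. A failure of claim 1 gives two such signals with different first modes and equal gradients, contradicting (T). A failure of claim 2 contradicts (3). ∎

Fix this $\eta$. Call a two-dimensional subspace $\mathcal P$ *flat* if $\mathcal P\setminus\{0\}\subseteq K$. A flat plane is the graph of a linear map $L:\mathbb R^2\to\mathbb R^{n-2}$ with $\|L\|<1$. The matrix of $y\mapsto\Pi\Phi(N,\sigma)(y,Ly)$ is $\Psi_\sigma+O(\delta)$, uniformly in $L$ and $\sigma$. After decreasing $\delta$, we thus have, for all $\sigma$ and all $x,x'$ in a flat plane,
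$$|\det(\Pi\Phi(N,\sigma)x,\Pi\Phi(N,\sigma)x')|\ge\kappa\,|\det\Psi_\sigma|\,|\det(\Pi x,\Pi x')| . \tag{4}$$

Choose $\beta>0$ with $\|B_iy\|\ge2\beta\|y\|$ for all $i$ and $y$. Decrease $\delta$ again so that $2m\delta<\eta\beta$. From now on, fix a $\delta$-perturbation.

**Lemma 7.** *Each $A_i$ maps $K$ into $K$. If $O$ is a bounded nonempty open set and $t$ is large enough, then some nonempty open subset of $O$ is mapped into $K$ by all products of length $t$.*

*Proof.* Write $A_ix=(y^+,z^+)$, so that $\|z^+\|\le\delta\|x\|$. If $x\in K$, then $\|x\|\le2\|y\|$. Hence $\|y^+\|\ge\beta\|y\|$ and $\|z^+\|\le2\delta\|y\|<\eta\|y^+\|$. This proves the invariance of $K$, and also that $\|\Phi(t,\sigma)\|\ge\beta^t$.

If $A_ix\notin K$, then $\|A_ix\|\le(2/\eta)\|z^+\|\le(2\delta/\eta)\|x\|$. If $\Phi(t,\sigma)x\notin K$, then no earlier state lies in $K$, and so $\|\Phi(t,\sigma)x\|\le(2\delta/\eta)^t\|x\|$. For a leading unit right singular vector $v$ of $\Phi(t,\sigma)$, this gives
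$$|v^\top x|\le\big(2\delta/(\eta\beta)\big)^t\|x\| .$$
Thus the points of $O$ that some product of length $t$ sends outside $K$ lie in $m^t$ slabs. Their total volume within $O$ is at most a constant times $(2m\delta/(\eta\beta))^t$, which tends to 0. The remaining points of $O$ form an open set, which is therefore nonempty for large $t$. ∎

**Lemma 8.** *Let $\Gamma=[x,x']$ be a segment whose endpoints span a flat plane. If all trajectories from $\Gamma$ remain in the unit ball, then $\Gamma$ meets $S_1$.*

*Proof.* Suppose that $\Gamma\cap S_1=\emptyset$. If two extremal signals at a point of $\Gamma$ first differ at time $t$, then the state at time $t$ lies in $S_1$ by Lemma 6. Lemma 2 then puts the initial point in $S_1$.

Hence each point of $\Gamma$ has a unique extremal signal. This signal depends continuously on the point, because the map has a closed graph and a compact target. As $\Gamma$ is connected, the signal is a constant $\sigma$.

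Put $y_j=\Pi\Phi(jN,\sigma)x$ and $y'_j=\Pi\Phi(jN,\sigma)x'$, and let
$$s_j=\frac{|\det(y_j,y'_j)|}{\|y_j\|\,\|y'_j\|}\le1 .$$
We have $s_0>0$. By Lemma 7, images of flat planes are flat. So (4) and Lemma 6 give $s_{j+1}\ge s_j/\kappa$ for all $j$, which is impossible. ∎

#### 3) End of the proof

Let $O$ be a bounded nonempty open set. Take $t$ so large that Lemma 7 applies and all trajectories from $O$ lie in the unit ball from time $t$ on. By Lemmas 7 and 2, there are a nonempty open set $O'\subseteq O$ and a word of length $t$, extremal on $O'$, whose product $\Phi$ maps $O'$ into $K$. Put $W=\Phi O'$. Since $\Phi^{-1}(S_1\cap W)\subseteq S_1\cap O$, it suffices to show that $\mathcal H^{n-1}(S_1\cap W)=\infty$.

Pick $\bar x=(\bar y,\bar z)\in W$ and let $v=(R_{\pi/2}\bar y,0)$. The plane spanned by $\bar x$ and $v$ is flat. The same holds with $\bar x$ replaced by any nearby point. So $W$ contains a cylinder
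$$\{u+sv:u\in D,\ |s|<s_0\},$$
with $D$ an $(n-1)$-dimensional disc in $\bar x+v^\perp$, in which Lemma 8 applies to every nontrivial segment parallel to $v$.

For each nonempty open interval of values of $s$, the corresponding part of $S_1$ projects orthogonally onto $D$. It therefore has measure at least $\mathcal H^{n-1}(D)$. Taking infinitely many disjoint intervals gives $\mathcal H^{n-1}(S_1\cap W)=\infty$.

Finally, let $\mathcal U$ be the set of invertible tuples with $\|A_i-\bar A_i\|<\delta$ for all $i$, and let $\mathcal Q=\{Q':\|Q'-Q\|<\delta/2\}$. Suppose that $\mathcal A\in\mathcal U$ and $Q_c\in\mathcal Q$. Since $\nabla c(x)=2Q_cx+o(\|x\|)$, the pair $(\mathcal A,c_\varrho)$ is a $\delta$-perturbation for small $\varrho$. The sets $S_1$ for $c$ and for $c_\varrho$ differ by a dilation. This proves Theorem 2. ∎

### B. Proof of Theorem 3

After a linear change of coordinates, $c(x)=\|x\|^2$. Put $d=n-1$. In a chart of the space of directions, the closed loop will be close to $s\mapsto\lambda(s-p)$, where $p$ is a lattice point nearest to $s$ and $\lambda$ is large.

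The following constants depend only on $d$. Let $\chi=4^{-d}/(2d)$. Choose an integer $\Lambda\ge12$ so large that the integer $\lambda=1+\Lambda/\chi$ satisfies
$$\Lambda^d>(2d\lambda)^{d-1}. \tag{5}$$
Put
$$M=3d\lambda,\qquad\Omega=(-M,M)^d,\qquad P=\mathbb Z^d\cap[-4M,4M]^d .$$

For each $k\in[d]$, choose $\omega_k\in(0,1)^k$ outside the affine hull of every set of at most $k$ points of $\{0,1\}^k$. Choose $\eta\in(0,\chi/2)$ smaller than the distance from each $\omega_k$ to each of the corresponding hulls. These hulls include the hyperplanes containing the facets of $[0,1]^k$, so all coordinates of $\omega_k$ lie in $(\eta,1-\eta)$.

#### 1) A sufficient condition

For $h>0$, put $\varphi(s)=(1,hs)\in\mathbb R\times\mathbb R^d$. Consider a stable system of invertible matrices in which some of the modes are labelled by the points of $P$. We call it *adapted to $V$* if there are $h>0$, a smooth function $f$, and a constant $\gamma$ (positive for $J^\circ$, negative for $J^\star$) such that the following hold.

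- **(a)** If $x\ne0$ and mode $i$ is extremal at $x$, then $A_ix$ lies in the open cone $\mathcal C=\{t\varphi(s):t\ne0,\ s\in\Omega\}$.
- **(b)** If $s\in\overline\Omega$, every mode extremal at $\varphi(s)$ is some $p\in P$ with $\|s-p\|_\infty<2/3$.
- **(c)** For every $p\in P$ and every signal $\sigma$, the function $F_{p,\sigma}(s)=\gamma J(A_p\varphi(s),\sigma)-f(s)$ satisfies $\|\nabla F_{p,\sigma}-p\|<\eta$ on $\overline\Omega$.
- **(d)** For $p\in P$ and $s\in\overline\Omega$, the vector $A_p\varphi(s)$ is a nonzero multiple of $\varphi(T_p(s))$, where $\|DT_p(s)-\lambda I\|_\infty<1$.

**Proposition 1.** *If a system is adapted to $V$, then $\mathcal H^{n-k}(S_k\cap O)=\infty$ for all $k\in[d]$ and all nonempty open $O$.*

We prove this through two lemmas. Put
$$F_p=\max_\sigma F_{p,\sigma},\qquad F=\max_{p\in P}F_p,\qquad Z_k=\{s\in\Omega:\varphi(s)\in S_k\}.$$
By (b), for $s\in\Omega$ the extremal signals at $\varphi(s)$ are exactly the concatenations $(p,\sigma)$ that maximize $F_{p,\sigma}(s)$. A *cube of radius $r$* is an open ball of radius $r$ for $\|\cdot\|_\infty$.

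**Lemma 9.** *Let $C\subseteq\Omega$ be a cube of radius $r\le1/6$. There are a cube $C'\subseteq C$ and a mode $p$, extremal throughout $\varphi(C')$, such that $T_p(C')$ lies in $\Omega$ and contains a cube of radius $\Lambda r$.*

*Proof.* Let $s_0$ be the center of $C$, and let $P_0$ be the set of modes that are extremal somewhere in $\varphi(C)$. By (b), $\|p-s_0\|_\infty<1$ for $p\in P_0$. So $P_0$ lies in a translate of $\{0,1\}^d$. Put $L_p(s)=F_p(s_0)+p^\top(s-s_0)$. By (c), $|F_p-L_p|\le\eta dr$ on $C$.

Let $u=(2^{-1},\dots,2^{-d})$. There are at most $2^d$ affine functions $t\mapsto L_p(s_0+tu)$ with $p\in P_0$, and their slopes differ pairwise by at least $2^{-d}$. One of them, with index $p$, is maximal on a subinterval of $[-r,r]$ of length at least $2^{1-d}r$. Let $s_1$ be the point corresponding to the midpoint of this subinterval. Then $\|s_1-s_0\|_\infty\le r/2$, and
$$L_p(s_1)-L_{p'}(s_1)\ge4^{-d}r=2d\chi r\qquad\text{for all }p'\in P_0\setminus\{p\}.$$

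Let $C'$ be the cube of radius $\chi r$ centered at $s_1$. Its closure lies in $C$. On $C'$ we have $L_p-L_{p'}\ge d\chi r>2\eta dr$, and so $F_p>F_{p'}$. Hence $p$ is extremal throughout $\varphi(C')$, and $T_p(C')\subseteq\Omega$ by (a).

Suppose that $\|w-T_p(s_1)\|_\infty<(\lambda-1)\chi r=\Lambda r$. By (d), the map $s\mapsto s-(T_p(s)-w)/\lambda$ is a $1/\lambda$-contraction from $\overline{C'}$ into $C'$. Its fixed point solves $T_p(s)=w$. ∎

**Lemma 10.** *If $p_0\in\mathbb Z^d$ and $p_0+[0,1]^d\subseteq\Omega$, then $\mathcal H^{d-k}\big(Z_k\cap(p_0+[0,1]^d)\big)\ge3^{k-d}$.*

*Proof.* Fix $w\in[0,1/3]^{d-k}$, and put $s(v)=p_0+(v,w)$ for $v\in[0,1]^k$. By projection onto the last $d-k$ coordinates, it suffices to find $v$ with $s(v)\in Z_k$.

Let $\Gamma(v)\subseteq\mathbb R^k$ consist of the first $k$ coordinates of the vectors $\nabla F_{p,\sigma}(s(v))-p_0$, where $(p,\sigma)$ ranges over the signals extremal at $\varphi(s(v))$. This compact set is an affine image of $G(\varphi(s(v)))$. By (b) and (c), each of its elements is within $\eta$ of a point of $\{0,1\}^k$. Moreover, if $v_j\in\{0,1\}$, then the $j$-th coordinate of each element is within $\eta$ of $v_j$.

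Let $v$ minimize the function
$$v\mapsto F(s(v))-p_0^\top s(v)-\omega_k^\top v$$
over $[0,1]^k$. By Danskin's theorem, its derivative in a direction $e$ is $\max_{g\in\Gamma(v)}(g-\omega_k)^\top e$. If $v_j\in\{0,1\}$, this derivative is negative in the inward $j$-th coordinate direction. So $v$ is an interior point. All directional derivatives at $v$ are then nonnegative, which means that $\omega_k\in\operatorname{conv}\Gamma(v)$.

Suppose that $\dim\operatorname{aff}\Gamma(v)<k$. By Carathéodory's theorem, $\omega_k$ is then a convex combination of at most $k$ elements of $\Gamma(v)$. It is therefore within $\eta$ of the affine hull of at most $k$ points of $\{0,1\}^k$, contrary to the choice of $\eta$. Hence $\dim\operatorname{aff}G(\varphi(s(v)))\ge k$. ∎

*Proof of Proposition 1.* Let $\mu(r)$ be the infimum of $\mathcal H^{d-k}(Z_k\cap C)$ over the cubes $C\subseteq\Omega$ of radius $r$.

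In the setting of Lemma 9, Lemma 2 gives $Z_k\cap T_p(C')\subseteq T_p(Z_k\cap C')$. By (d), $T_p$ is $2d\lambda$-Lipschitz for the Euclidean norm. Thus
$$\mu(r)\ge(2d\lambda)^{1-d}\mu(\Lambda r)\qquad\text{for }0<r\le1/6. \tag{6}$$
A cube of radius $\Lambda/6$ contains $\Lambda^d$ disjoint cubes of radius $1/6$. Therefore
$$\mu(\Lambda/6)\ge\Lambda^d\mu(1/6)\ge\Lambda^d(2d\lambda)^{1-d}\mu(\Lambda/6).$$
Since $\Lambda/6\ge2$, Lemma 10 gives $\mu(\Lambda/6)>0$. By (5), we must have $\mu(\Lambda/6)=\infty$. Iterating (6) shows that $\mathcal H^{d-k}(Z_k\cap C)=\infty$ for every cube $C\subseteq\Omega$.

Now let $O$ be a nonempty open set. By Lemma 2, some mode $i$ is extremal on a nonempty open set $O'\subseteq O\setminus\{0\}$. By (a), $A_iO'$ is an open subset of $\mathcal C$. So it contains a set $\{t\varphi(s):t\in(t_1,t_2),\ s\in C\}$, with $t_1<t_2$ and $C\subseteq\Omega$ a cube.

Each slice of this set with $t$ constant meets $S_k$ in a set of infinite $\mathcal H^{d-k}$ measure. Eilenberg's inequality [12, 2.10.25] bounds the upper integral of the $\mathcal H^j$ measures of parallel slices of a set by a constant times its $\mathcal H^{j+1}$ measure. It follows that $\mathcal H^{n-k}(S_k\cap A_iO')=\infty$. Lemma 2 transfers this to $O'$. ∎

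#### 2) Two one-step models

In a finite family of matrices $B_i$, call $i$ *greedy at $x$* if it maximizes (for $J^\circ$) or minimizes (for $J^\star$) the norm $\|B_ix\|$. A family of invertible matrices is a *model for $V$* if it satisfies (a)–(d) with $B_i$ in place of $A_i$, "greedy" in place of "extremal", and $\|B_p\varphi(s)\|^2$ in place of $J(A_p\varphi(s),\sigma)$. A model need not be stable.

**Lemma 11.** *There are a model $\mathcal B^\circ$ for $J^\circ$ and a model $\mathcal B^\star$ for $J^\star$.*

*Proof.* Put
$$\ell_p(s)=p^\top s-\tfrac12\|p\|^2=\tfrac12\big(\|s\|^2-\|s-p\|^2\big).$$
In both constructions we will have, as $h\to0$ and in the $C^1$ norm on $[-4M,4M]^d$,
$$\gamma\|B_p\varphi(s)\|^2-f(s)=\ell_p(s)+O(h),\qquad T_p(s)=\lambda(s-p)+O(h). \tag{7}$$
For small $h$, this gives (c) and (d). It also gives the implication
$$\|s\|_\infty\le4M\ \text{ and }\ p\in P\text{ greedy at }\varphi(s)\quad\Longrightarrow\quad\|s-p\|_\infty<2/3. \tag{8}$$
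Indeed, if $|s_j-p_j|\ge2/3$, moving $p_j$ by one unit toward $s_j$ keeps $p$ in $P$ and increases $\ell_p(s)$ by at least $1/6$.

*The model for $J^\circ$.* Write $x=(x_0,y)\in\mathbb R\times\mathbb R^d$. For $p\in P$ and $j\in[d]$, define
$$B_px=\Big(\big(1-\tfrac h2\|p\|^2\big)x_0+p^\top y,\ \lambda(y-hx_0p)\Big),\qquad D_jx=\Big(\frac{y_j}{2Mh},\ 0\Big).$$
Then $\det B_p=\lambda^d(1+\frac h2\|p\|^2)\ne0$, and
$$B_p\varphi(s)=\big(1+h\ell_p(s),\ h\lambda(s-p)\big).$$
So (7) holds with $\gamma=f=1/(2h)$.

On $\overline\Omega$ we have $\|D_j\varphi(s)\|\le1/2$ and $\|B_p\varphi(s)\|=1+O(h)$. Hence no $D_j$ is greedy there, and (8) gives (b).

We check (a). A greedy $D_j$ sends $x\ne0$ to a nonzero multiple of $\varphi(0)$. If $\|y\|_\infty>4Mh|x_0|$, then only the $D_j$ can be greedy, because
$$\|B_px\|\le\Big(\frac1{4Mh}+O(1)\Big)\|y\|_\infty<\frac{\|y\|_\infty}{2Mh}=\max_j\|D_jx\| .$$
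Otherwise, $x$ is a multiple of some $\varphi(s)$ with $\|s\|_\infty\le4M$. A greedy $p$ then satisfies $\|T_p(s)\|_\infty<\lambda<M$, by (7) and (8). This proves (a).

Fix a small $h$, and replace each nilpotent matrix $D_j$ by the invertible matrix $D_j+\varepsilon I$. Limits of greedy pairs $(x,i)$ are greedy. By compactness of the unit sphere and of $\overline\Omega$, properties (a) and (b) therefore persist for small $\varepsilon>0$.

*The model for $J^\star$.* Take the lines $u_p=\mathbb R\varphi(p)$, $p\in P$. Every line through $\varphi([-4M,4M]^d)$ makes an angle at most $dh$ with one of them. Add finitely many lines through the origin, none meeting $\varphi((-2M,2M)^d)$, so that every line through the origin makes an angle at most $dh$ with a chosen line.

For each chosen line $u$, take an orthogonal matrix $U_u$ that maps $u$ onto the first axis, and put $B_u=\operatorname{diag}(1,\lambda I_d)U_u$. Then
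$$\|B_ux\|^2=\|x\|^2+(\lambda^2-1)\operatorname{dist}(x,u)^2 .$$
So a greedy mode is a nearest line. It sends $x\ne0$ to a nonzero multiple of some $\varphi(s')$ with $h\|s'\|\le\lambda\tan(dh)<Mh$. This proves (a).

For $u=u_p$, choose $U_u=I+O(h)$ mapping $\varphi(p)$ to $\|\varphi(p)\|\varphi(0)$, and write $B_p=B_{u_p}$. Since $\varphi(s)=\varphi(p)+h(0,s-p)$, we have, in the $C^1$ norm,
$$U_{u_p}\varphi(s)=(1,h(s-p))+O(h^2),\qquad\operatorname{dist}(\varphi(s),u_p)^2=h^2\|s-p\|^2+O(h^4).$$
So (7) holds with
$$\gamma=-\frac1{2(\lambda^2-1)h^2},\qquad f(s)=\gamma\|\varphi(s)\|^2-\tfrac12\|s\|^2 .$$

Let $s\in\overline\Omega$. For small $h$, every line through the origin that passes within $Mh/2$ of $\varphi(s)$ meets $\varphi((-2M,2M)^d)$. So the added lines are farther than $Mh/2$ from $\varphi(s)$, whereas some $u_p$ is within $h\sqrt d/2<Mh/2$. Hence no added line is greedy at $\varphi(s)$, and (8) gives (b). ∎

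#### 3) End of the proof

Let $m_0(n)$ be the total number of matrices in the two models. For $m\ge m_0(n)$, list these matrices, together with $m-m_0(n)$ copies of the identity, as $B_1,\dots,B_m$. Put $e_i=1$ for the matrices of $\mathcal B^\circ$, $e_i=2$ for the copies of the identity, and $e_i=3$ for the matrices of $\mathcal B^\star$. For $\tau>0$, consider the nonempty open set
$$\mathcal U_\tau=\{\mathcal A:\|\tau^{-e_i}A_i-B_i\|<\tau\text{ for all }i\}.$$

For small $\tau$, its systems are stable and consist of invertible matrices. Uniformly over $\mathcal U_\tau$ and over all signals, the quadratic form $J(\cdot,\sigma)$ has matrix $I+O(\tau^2)$. Hence
$$J(A_ix,\sigma)=\tau^{2e_i}\,x^\top\big(B_i^\top B_i+O(\tau)\big)x, \tag{9}$$
where the error matrix does not depend on $x$.

All $B_i$ are invertible. So for small $\tau$ and $x\ne0$, the extremal modes for $J^\circ$ come from $\mathcal B^\circ$, and those for $J^\star$ come from $\mathcal B^\star$. By (9), as $\tau\to0$, every limit of extremal pairs $(x,i)$ with $\|x\|=1$ is greedy in the corresponding model. By compactness, (a) and (b) hold throughout $\mathcal U_\tau$ for small $\tau$.

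Property (c) follows from (9), after dividing the model's constant $\gamma$ by $\tau^{2e_p}$. Property (d) holds because $T_p$ depends only on $\tau^{-e_p}A_p$, which tends to $B_p$.

Thus, for small $\tau$, every system in $\mathcal U_\tau$ is adapted to both $J^\star$ and $J^\circ$. Proposition 1 completes the proof of Theorem 3. ∎

## V. Conclusions

For every $C^2$ cost with nonzero Hessian at the origin, both value functions are densely non-differentiable on a nonempty open set of stable systems, already with two modes. For positive definite quadratic costs and enough modes, there is an open set on which the singularities of all orders attain the dimension bounds for convex functions in every ball. Consequently, no genericity assumption on the matrices alone can guarantee that these value functions are piecewise smooth, or even differentiable on some open set.

The proof of Theorem 3 uses many modes and a small joint spectral radius. We do not know whether its conclusion can hold robustly with two modes when $n\ge3$.
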